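# How Many Comparisons Must Each Party Provide? The Sample Complexity of Multi-Party RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline multi-party reinforcement learning from human feedback (RLHF), each of $M$ parties labels $n$ comparisons according to its own reward, and the learner returns one policy of high social welfare. When the rewards are linear in $d$ features and span an unknown $r$-dimensional subspace, the existing guarantee estimates every reward and needs $n\gg d+r^2+dr^2/M$. We show that the number of comparisons actually required from each party is
$$n^*=\max\Big\{\frac dM,\ \sqrt r,\ \min\big\{\sqrt d,\ r\sqrt{d/M}\big\}\Big\}.$$
For Nash, Utilitarian and every other isoelastic welfare with a finite parameter, sub-optimality tends to zero whenever $n/n^*\to\infty$. This holds for every unknown, well-conditioned sub-Gaussian design, with no diversity assumption. Conversely, for each $\gamma>0$ and large $M$, every algorithm has constant worst-case sub-optimality when $n\le M^{-\gamma}n^*$. The two bounds give the complete phase diagram under polynomial scaling. In a large population, about $\sqrt r$ comparisons per party suffice, although no party's reward vector can be learned from so few.

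## 1 Introduction

A platform that collects human feedback can usually recruit more people. It is much harder to obtain many answers from the same person. Yet answers linked to one person are what separate the strength of a preference from its popularity, and cardinal welfare depends on that distinction.

Zhong et al. (2024) formulated collective alignment from party-indexed offline comparisons under a shared low-rank reward model. Their method estimates all $M$ rewards and then aggregates them. Its guarantee requires more than $d$ comparisons from every party, however large the population. For language-model features, this means thousands of labels per person. The following example suggests a different scale.

**Example (two camps and a tied vote).** Each comparison sets a cautious response against a direct one. A party's reward gap is $a+b\,v^\top z$, where $z\sim N(0,I_r)$ describes the prompt and $v$ is a unit vector specific to the party. In the first camp $b=0$ and $a=\log 3\approx1.1$, so caution wins three times in four. In a second camp of equal size $b=3$ and $a\approx-2.3$, so directness wins three times in four.

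The pooled vote is tied, but a small shift toward directness raises welfare. To discover this, the learner must determine whose dissenting votes are noise and whose are driven by the prompt. One party's answers provide about $n^2$ pairs to cross-check, and the two prompts in a pair have squared correlation about $1/r$. This points to $n\approx\sqrt r$.

The example ignores that the subspace is hidden in $\mathbb R^d$ and that the features are neither Gaussian nor of known law. We therefore ask:

> *Given $M$, $d$ and $r$, how many offline comparisons must each party provide before a near-optimal collective policy can be learned?*

**Scope.** Party identities are observed and feedback is non-strategic. The learner can neither choose nor repeat comparisons. Policies may be randomized, and the benchmark is the best policy in a class covered by the data.

**Approach and technical novelty.** We estimate the gradient of welfare directly, using a polynomial in each party's label-weighted feature average. These averages depend nonlinearly on the rewards and need not have rank $r$. An information inequality shows that they have nearly that rank, so they can be denoised across features or across parties. A Schatten-norm calculus then controls the variance of the polynomial. For the lower bound, all parties are coupled through the hidden subspace. We exchange them one at a time and show that the others reveal too little about the subspace to expose the exchange.

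Our contributions are as follows.

- **An algorithm for few comparisons.** Its expected sub-optimality is $O((n^*/n)^{1/5})$ for all $M,d,r$ (Theorem 3.3).
- **A matching lower bound.** No algorithm succeeds polynomially below $n^*$, even with a known design (Theorem 3.4).
- **A separation between objectives.** Learning one party's reward needs order $r$ of its comparisons, and Egalitarian welfare needs order $d$ (Proposition 3.6).

### 1.1 Related Work

**Offline and multi-party RLHF.** Zhu et al. (2023) analyze a single linear reward. Zhong et al. (2024) and Park et al. (2024) learn individual rewards through a shared representation. Theorem 3.5 of Zhong et al. gives a lower bound of order $\sqrt{r/n}$, but its proof gives every party a copy of the same dataset. It does not apply to independent datasets and does not conflict with our upper bound.

**Average utility under heterogeneity.** Gölz et al. (2025) show that one comparison per user cannot identify the Utilitarian optimum. Aiyer and Shao (2026) show that $\Theta(\log(1/\varepsilon))$ repetitions of the *same* comparison are necessary and sufficient for accuracy $\varepsilon$. Offline data with fresh prompts contain no repetitions. Our results measure the cost of their absence.

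**Shared representations.** Tripuraneni et al. (2021) study recovery of a shared subspace. Niu et al. (2024) obtain the optimal rate $\sqrt{dr/(Mn)}+r\sqrt{d/M}/n$ for diverse linear tasks, and extend the upper bound to logistic tasks with Gaussian features. Our spectral step borrows their two-replica matrix, and the quantity $r\sqrt{d/M}$ already appears in their rate. Kong et al. (2020) cluster a mixture of $k$ linear regressions using some tasks of size about $\sqrt k$. Recovering the subspace is neither necessary nor sufficient for our problem.

**Functional estimation.** Kong and Valiant (2018) estimate signal strength in Gaussian logistic regression from order $\sqrt d$ samples. Chen et al. (2024) develop related moment estimators for Gaussian features and, under additional conditions, for independent coordinates. The pairing of polynomial estimators with moment-matched priors comes from Lepski et al. (1999) and Cai and Low (2011). We also use a conditioned second moment, as in Perry et al. (2018), and the information inequality of Russo and Zou (2016).

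## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Schatten 4-norm is $\|A\|_{(4)}=\|AA^\top\|_F^{1/2}$. The symmetric Taylor coefficients of a polynomial map $Q$ are defined by $Q(v+e)=\sum_kQ_k(v)e^{\otimes k}$, and each $Q_k(v)$ is viewed as a matrix.

Fix $\kappa\ge1$, $\lambda\in(0,1]$, $B,L>0$, $C_0>BL$ and $\alpha\in(-\infty,1]$. Constants $c,C,\varepsilon_0$ depend only on these six numbers, and $c,C$ may change between occurrences. We always take $0<\varepsilon\le\varepsilon_0$.

### 2.1 Offline Data and Comparison Model

Party $m$ has reward $R_m(s,a)=C_0+\theta_m^\top\phi(s,a)$, where $\phi$ is a known map into $\mathbb R^d$ and $\|\theta_m\|\le B$. The vectors $\theta_m$ span a subspace of dimension at most $r$, with $1\le r\le\min\{d,M\}$.

A comparison consists of $x=\phi(s,a_1)-\phi(s,a_0)$ and a label $y\in\{\pm1\}$. Under the Bradley–Terry–Luce model,
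$$\mathbb E[y\mid x]=f(\theta_m^\top x),\qquad f(t)=\tanh(t/2).$$
Each party supplies $n$ comparisons. All comparisons are independent, and $x$ has a common unknown law $P$.

**Assumption 2.1 (Feature design).** $P$ belongs to the class $\mathcal P$ of laws with $\mathbb E\,xx^\top\succeq\lambda I$ and $\mathbb E\cosh(w^\top x)\le e^{\kappa^2\|w\|^2/2}$ for all $w$.

The bounded, well-conditioned designs of Zhong et al. satisfy this assumption. Unlike boundedness, it allows $d$ to grow while the constants stay fixed. The mean of $yx$ for a party with parameter $\theta$ is its *preference moment*
$$F_P(\theta)=\mathbb E_P[x f(\theta^\top x)].$$

### 2.2 Social Welfare Function

For a policy $\pi$ and prompt distribution $\rho$, let $\mu_\pi=\mathbb E_{s\sim\rho,\,a\sim\pi}\phi(s,a)$. Party $m$ receives value $C_0+\theta_m^\top\mu_\pi$.

**Assumption 2.2 (Covered policies).** The set $\mathcal K=\{\mu_\pi:\pi\in\Pi\}$ is known, compact, convex and contained in the ball of radius $L$.

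Convexity holds when policies can be mixed. Under Assumption 2.1, the radius bound says that the concentrability coefficient $\|(\mathbb E\,xx^\top)^{-1/2}\mu_\pi\|$ is bounded on $\Pi$.

Let $u(t)=t^\alpha/\alpha$, with $u=\log$ when $\alpha=0$. Define
$$G(\mu)=\frac1M\sum_{m=1}^M u(C_0+\theta_m^\top\mu),\qquad J(\pi)=u^{-1}(G(\mu_\pi)).$$
Then $J$ is Nash welfare for $\alpha=0$ and Utilitarian welfare for $\alpha=1$. Put $\mathrm{SubOpt}(\hat\pi)=\max_{\Pi}J-J(\hat\pi)$. Let $\mathfrak R(M,n,d,r)$ be the minimax value of $\mathbb E\,\mathrm{SubOpt}$ over all instances above.

We do not assume diversity of the $\theta_m$. If all $r$ singular values of $(\theta_1,\dots,\theta_M)$ were comparable, then $M^{-1}\sum_m(\theta_m^\top\mu)^2=O(1/r)$ on $\mathcal K$. Every covered policy would then be $O(r^{-1/2})$-optimal without any data.

## 3 Few-Comparison Regime

### 3.1 Debiased Welfare Ascent Algorithm

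Given an accuracy $\varepsilon$, set
$$T=\lceil\varepsilon^{-2}\rceil,\quad D=\big\lceil e^{C(\log\log(1/\varepsilon))^2}\big\rceil,\quad q=\lceil Cr\varepsilon^{-2}\log(1/\varepsilon)\rceil,\quad \tau=\sqrt r+r\sqrt{d/M}.$$
The *matrix of a batch* is the $d\times M$ matrix whose $m$-th column averages $yx$ over party $m$'s comparisons in that batch.

> **Algorithm 1 (Debiased Welfare Ascent)**
>
> 1. Split each party's data into three pilot batches of size $\lfloor n/4\rfloor$ and $TD$ working batches of size $n_1=\lfloor n/(4TD)\rfloor$.
> 2. From the pilots, compute projections $S$ and $H$, a set $\mathcal R$ of retained parties, and a design $\tilde P$.
> 3. Start at any $\mu_1\in\mathcal K$. For $t\le T$, compute $\hat\nabla_t$ by (1) and set $\mu_{t+1}=\mathrm{Proj}_{\mathcal K}(\mu_t+\varepsilon\hat\nabla_t)$.
> 4. Return $\hat\pi$ with $\mu_{\hat\pi}=T^{-1}\sum_{t\le T}\mu_t$.

**Step 1: Denoising and design estimation.** The defaults are $S=I_d$, $H=I_M$ and $\mathcal R=\{1,\dots,M\}$. If $\sqrt d\le\varepsilon^{-2}\tau$, we keep them. Otherwise, let $Y_1,Y_2$ be the first two pilot matrices and put $\Delta=\varepsilon^2M/q$.

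- If $d\le M$, let $\hat\Gamma$ be the symmetric part of $Y_1Y_2^\top$. Let $S$ project onto its eigenspaces with eigenvalue above $2\Delta$.
- If $M<d$, let $\hat\Gamma$ be the symmetric part of $Y_1^\top Y_2$. Let $H$ project onto its eigenspaces with eigenvalue above $2\Delta$. Retain party $m$ if $H_{mm}\le q/(\varepsilon M)$ and $(H\hat\Gamma H)_{mm}\le12\kappa^2$.

Let $\hat P$ be the empirical law of all features in the third pilot. Define $\delta(P,P')=\sup_{\|\theta\|\le B}\|F_P(\theta)-F_{P'}(\theta)\|$. From a countable $\delta$-dense subset of $\mathcal P$, choose $\tilde P$ minimizing $\delta(\cdot,\hat P)$ to within $\varepsilon$.

**Step 2: Gradient estimation.** Let $Q^\mu$ be the polynomial of Lemma 3.2 below for the design $\tilde P$. Its *polarization* $\bar Q^\mu(z_1,\dots,z_D)$ is the unique symmetric map, affine in each argument, that equals $Q^\mu$ on the diagonal. With $D$ fresh working matrices $Y^1,\dots,Y^D$, put
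$$\hat\nabla_t=\frac1M\sum_{m\in\mathcal R}\bar Q^{\mu_t}\big((SY^1H)_m,\dots,(SY^DH)_m\big),\tag{1}$$
where the subscript $m$ selects a column.

### 3.2 Sub-optimality

The analysis rests on two structural lemmas. The first says that preference moments nearly inherit the rank of the rewards.

**Lemma 3.1 (Approximate rank).** *Let $P\in\mathcal P$ and let $\mathcal U$ be an $r$-dimensional subspace. Some subspace of dimension at most $q$ is within distance $\varepsilon$ of $F_P(\theta)$ for every $\theta\in\mathcal U$ with $\|\theta\|\le B$.*

The second says that a party's contribution to $\nabla G$ is nearly a polynomial in its preference moment, with small coefficients.

**Lemma 3.2 (Polynomial gradient).** *Let $P\in\mathcal P$ and $\|\mu\|\le L$. There is a polynomial map $Q^\mu:\mathbb R^d\to\mathbb R^d$ of degree at most $D$ such that, whenever $\|v\|\le6\kappa$:*

*(a) $\|Q^\mu(v)-u'(C_0+\theta^\top\mu)\,\theta\|\le C(\varepsilon+\|v-F_P(\theta)\|)$ for all $\|\theta\|\le B$;*

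*(b) $\|Q^\mu_k(v)S^{\otimes k}\|_F^2\le\sqrt d\,\big(D^2\sqrt{\operatorname{rank}S}\big)^k$ for all $k\ge1$ and all orthogonal projections $S$.*

The square root of the rank in (b) is the source of the terms $\sqrt d$ and $\sqrt r$ in $n^*$.

**Theorem 3.3 (Upper bound).** *Algorithm 1 satisfies $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le C\varepsilon$ whenever*
$$n\ge e^{C(\log\log(1/\varepsilon))^2}\left(\frac d{M\varepsilon^2}+\min\Big\{\frac{\sqrt d}{\varepsilon^2},\ \frac{\sqrt r+r\sqrt{d/M}}{\varepsilon^4}\Big\}\right).\tag{2}$$
*In particular, $\mathfrak R(M,n,d,r)\le C(n^*/n)^{1/5}$ for all $M,n,d,r$.*

*Proof Sketch.* By Lemma 3.1, denoising changes most preference moments very little. Polarization makes (1) unbiased for the polynomial at the denoised moments, and Lemma 3.2 controls the remaining bias and the variance. Concavity of $G$ finishes the argument. The full proof is in Appendix A. ∎

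**Theorem 3.4 (Lower bound).** *For every $\gamma>0$ there are $\varepsilon_\gamma>0$ and $M_\gamma$, independent of $M,n,d,r$, such that*
$$\mathfrak R(M,n,d,r)\ge\varepsilon_\gamma\qquad\text{whenever } M\ge M_\gamma\text{ and }1\le n\le M^{-\gamma}n^*.$$
*This remains true if the learner knows $P$.*

*Proof Sketch.* We refine the introductory example so that the two camps have different stakes but agree in finitely many Hermite moments. Exchanging one party's type then moves the law of the entire dataset by $o(1/M)$. Exchanging all types reverses the optimal decision. The full proof is in Appendix B. ∎

The two theorems immediately give the following.

**Corollary 3.5 (Phase diagram).** *Let $d\to\infty$ with $M\asymp d^{\,\beta}$, $r\asymp d^{\,\zeta}$ and $n\asymp d^{\,\nu}$, where $\beta>0$. Set*
$$\nu^*=\max\Big\{1-\beta,\ \frac\zeta2,\ \min\Big\{\frac12,\ \zeta+\frac{1-\beta}2\Big\}\Big\}.$$
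*Then $\mathfrak R\to0$ if $\nu>\nu^*$, and $\liminf\mathfrak R>0$ if $\nu<\nu^*$.*

When $M\ge d$, the threshold has three phases.

| Population | Threshold $n^*$ | Effect of recruiting more parties |
|---|---|---|
| $M\le r^2$ | $\sqrt d$ | None, since the low rank cannot yet be used |
| $r^2\le M\le dr$ | $r\sqrt{d/M}$ | Four times as many parties halve the threshold |
| $M\ge dr$ | $\sqrt r$ | None at polynomial scale |

### 3.3 Comparison with Other Objectives

The saving is specific to objectives that average over parties.

**Proposition 3.6.** *(a) Let $P=N(0,I)$ and $\theta_1=Bv$, with $v$ uniform on $\{\pm r^{-1/2}\}^r\times\{0\}^{d-r}$ and independent of the other rewards. Every estimator with $\|\hat v\|\le1$ has $\mathbb E\,v^\top\hat v\le\sqrt{2n\log2/r}$.*

*(b) For Egalitarian welfare $J(\pi)=\min_m(C_0+\theta_m^\top\mu_\pi)$, the minimax sub-optimality is at least $BL/8$ whenever $n\le(d-1)/6$, for all $M$ and $r$.*

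Thus, when $M\ge dr$ and $\sqrt r\ll n\ll r$, Nash welfare can be maximized even on instances where every estimate of a party's reward is asymptotically uncorrelated with it.

**Generalization to MDPs.** The upper bound uses the environment only through $P$ and $\mathcal K$. It therefore applies to trajectory comparisons with known transitions. Take $x$ to be the difference of cumulative features and $\mu_\pi$ the expected cumulative feature, subject to the same two assumptions.

## 4 Conclusion

The feedback needed to aggregate preferences can be polynomially smaller than the feedback needed to learn them. In the shared low-rank model we determined this amount for every polynomial scaling of population, dimension and rank. Additional parties substitute for additional answers until each party supplies about $\sqrt r$ comparisons, and no polynomial increase in the population lowers that exponent.

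## 5 Discussion

**Sharpness.** The constant $\varepsilon_\gamma$ must depend on $\gamma$. Fix $\varepsilon$ and take $r=d=M\to\infty$ with $n\asymp d^{1/2-1/(4D)}$. The variance bound (8) below still tends to zero, so the proof of Theorem 3.3 still gives sub-optimality $C\varepsilon$. We do not claim that the powers of $\varepsilon$ in (2) are optimal. The lower bound is a worst case over designs.

**Computation.** For fixed $\varepsilon$, Algorithm 1 runs in polynomial time given low-order moments of $P$ and a projection onto $\mathcal K$. For unknown $P$, we have no efficient implementation of the choice of $\tilde P$.

**Future work.** Party-specific prompt distributions and heavy-tailed features remain open. Both fall outside Lemmas 3.1 and 3.2.

## Appendix A: Technical Details for the Upper Bound

Neither $yx$ nor $F_P$ changes when $(x,y)$ is multiplied by an independent sign. We may therefore assume that $P$ is symmetric, so that $\mathbb Ee^{w^\top x}\le e^{\kappa^2\|w\|^2/2}$. Then $\mathbb E\,xx^\top\preceq\kappa^2I$ and $\|\mathbb E[x\xi]\|\le\kappa\|\xi\|_{L^2}$ for every scalar random variable $\xi$. In particular, $\|F_P(\theta)\|\le\kappa$.

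For $p\ge2$ and an independent copy $x'$,
$$\|w^\top x\|_{L^p}\le C\sqrt p\,\|w\|,\qquad\|x^\top Ax'\|_{L^p}\le Cp\,\|A\|_F.\tag{3}$$
The second bound follows from the first by conditioning on $x'$ and applying Minkowski's inequality to $\|Ax'\|^2$.

For any random variable $Z$ jointly distributed with $x$,
$$\mathbb E\|\mathbb E[x\mid Z]\|^2\le2\kappa^2I(x;Z),\tag{4}$$
where $I(\cdot\,;\cdot)$ is mutual information. Indeed, the Donsker–Varadhan inequality gives $w^\top\mathbb E[x\mid Z]\le\mathrm{KL}(P_{x\mid Z}\|P)+\kappa^2\|w\|^2/2$. Take $w=\mathbb E[x\mid Z]/\kappa^2$ and average.

### A.1 Proof of Lemma 3.1

Let $U$ be an orthonormal basis of $\mathcal U$. Put $Z=U^\top x+\sigma g$, where $g\sim N(0,I_r)$ is independent and $\sigma=\varepsilon/(\kappa B)$. The Gaussian channel bound gives $I(x;Z)\le\frac r2\log(1+\kappa^2/\sigma^2)$.

Let $\bar x=\mathbb E[x\mid Z]$. By (4), the matrix $\mathbb E\,\bar x\bar x^\top$ has trace at most $Cr\log(1/\varepsilon)$. Its eigenvectors with eigenvalue above $\varepsilon^2/4$ therefore span a space $\mathcal V$ of dimension at most $q$.

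Write $\theta=Uw$. Since $f$ is $\frac12$-Lipschitz,
$$\|F_P(\theta)-\mathbb E[\bar xf(w^\top Z)]\|=\|\mathbb E[x(f(\theta^\top x)-f(w^\top Z))]\|\le\kappa\sigma B/2=\varepsilon/2.$$
Since $|f|\le1$, every unit vector $e\perp\mathcal V$ satisfies $|e^\top\mathbb E[\bar xf(w^\top Z)]|\le\varepsilon/2$. ∎

### A.2 Proof of Lemma 3.2

**Step 1: An invertible moment map.** Let $\chi(t)=e^{-1/(t-B^2)}$ for $t>B^2$, and $\chi(t)=0$ otherwise. Define
$$\Psi(\theta)=F_P(\theta)+\chi(\|\theta\|^2)\theta,\qquad\nabla\Psi(\theta)=\mathbb E[f'(\theta^\top x)xx^\top]+\chi I+2\chi'\theta\theta^\top.$$
Then $\Psi=F_P$ on the ball of radius $B$. The three terms of $\nabla\Psi$ are positive semidefinite and bounded.

For $\|\theta\|\ge B+1$, the second term is at least $e^{-1}I$. For $\|\theta\|\le B+1$, the first is at least $f'(t)\big(\lambda-C\,\mathbb P(|\theta^\top x|>t)^{1/2}\big)I\succeq cI$ for a large constant $t$. Hence $c_1I\preceq\nabla\Psi\preceq C_1I$ everywhere, with $C_1\ge1$, and $\Psi$ is a bijection with Lipschitz inverse.

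As $\Psi(0)=0$, we have $\|\Psi^{-1}(v)\|\le R_0:=6\kappa/c_1$ for $\|v\|\le6\kappa$. Let $\mathbb B$ be the ball of radius $2R_0$. By (3), $\nabla\Psi$ is $C$-Lipschitz on $\mathbb B$.

Multiply $u'(C_0+t)$ by a Gevrey cutoff of order 2 to obtain a compactly supported function $\psi$ that equals it on $[-BL,BL]$. Each of $f,\chi,\psi$ has $j$-th derivative bounded on $\mathbb R$ by $C^{j+1}(j!)^2$.

**Step 2: Polynomial approximation.** We use three classical facts on $[-R,R]$, $R\ge1$ (Cheney, 1966).

- *Jackson.* For $1\le j\le K/2$, a function $h$ is within $(CR/K)^j\|h^{(j)}\|_\infty$ of a polynomial of degree below $K$.
- *Markov.* Differentiating a polynomial of degree at most $K$ multiplies its supremum by at most $K^2$.
- *Chebyshev.* At $|t|>R$, such a polynomial is at most $(2|t|/R)^K$ times its supremum.

Take $R=C_2\sqrt K$, with $C_2$ so large that (3) gives $\mathbb E(2|\theta^\top x|/R)^{2K}\le e^{-2K}$ on $\mathbb B$. Apply Jackson's bound to $f',\chi',\psi'$ with $j=\lfloor cK^{1/4}\rfloor$, and integrate. For $K=\lceil C\log^4(1/\varepsilon)\rceil$, this yields polynomials $\tilde f,\tilde\chi,\tilde\psi$ of degree at most $K$ whose values and first derivatives are accurate to $\varepsilon^2$ on $[-R,R]$.

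The other two facts give, for $\theta\in\mathbb B$,
$$\|\tilde f^{(j)}(\theta^\top x)\|_{L^2}\le CK^{2j}\ \ (j\ge0),\qquad\|(\tilde f-f)^{(j)}(\theta^\top x)\|_{L^2}\le2\varepsilon^2\ \ (j=0,1).\tag{5}$$
Put $\tilde\Psi(\theta)=\mathbb E[x\tilde f(\theta^\top x)]+\tilde\chi(\|\theta\|^2)\theta$. On $\mathbb B$,
$$\|\tilde\Psi-\Psi\|+\|\nabla\tilde\Psi-\nabla\Psi\|\le\varepsilon.\tag{6}$$

**Step 3: A norm for Taylor coefficients.** For a $k$-linear map $\mathcal T$ between Euclidean spaces, define
$$[\mathcal T]=\sup\big\{\|\mathcal T(A_1\otimes\cdots\otimes A_k)\|_{(4)}:\ \|A_i\|_{(4)}\le1\big\},$$
where the $A_i$ may have any number of columns. For a vector ($k=0$), this is its Euclidean norm.

Directly from the definition, $[\cdot]$ is a norm, is invariant under permuting the arguments, and satisfies $[\mathcal T(\mathcal T_1\otimes\cdots\otimes\mathcal T_j)]\le[\mathcal T]\prod_i[\mathcal T_i]$. It is at most the spectral norm of the matrix $\mathcal T$, so scalar–vector multiplication has norm at most 1. So does the inner product, because $\|A_1^\top A_2\|_F\le\|A_1\|_{(4)}\|A_2\|_{(4)}$.

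For $\Lambda\ge1$, call a polynomial map $Q$ *$\Lambda$-tame at $v$* if $\deg Q\le\Lambda$ and $[Q_k(v)]\le\Lambda^k$ for all $k\ge1$. The sum or the pair of two $\Lambda$-tame maps is $2\Lambda$-tame. A $\Lambda$-tame map composed with a $\Lambda'$-tame map, at matching points, is $2\Lambda\Lambda'$-tame, since
$$\sum_{j=1}^k\binom{k-1}{j-1}\Lambda^j\Lambda'^k\le(2\Lambda\Lambda')^k.$$

We claim that $\tilde\Psi$ is $K^C$-tame on $\mathbb B$. For the radial term, this follows from the rules above and Markov's inequality.

The $k$-th coefficient of the other term is $\mathcal T=\mathbb E[w(x)\,x\,(x^{\otimes k})^\top]$, where $w(x)=\tilde f^{(k)}(\theta^\top x)/k!$. For $X=\mathcal T(A_1\otimes\cdots\otimes A_k)$,
$$\|X\|_{(4)}^2=\sup_{\|A_0\|_F=1}\mathbb E\Big[w(x)w(x')\,(x^\top A_0x')\prod_{i=1}^kx^\top A_iA_i^\top x'\Big]\le\|w\|_{L^2}^2\,(C(k+1))^{k+1}\prod_{i=1}^k\|A_i\|_{(4)}^2.$$
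Here we used Hölder's inequality and (3) with $p=2(k+1)$. Since $k\le K$, the claim follows from (5).

**Step 4: Polynomial inversion.** Put $\eta=1/(2C_1)$ and $N(\theta)=I-\eta\nabla\tilde\Psi(\theta)$, so that $\|N(\theta)\|\le1-c$ on $\mathbb B$. For $p\le K$, define
$$\mathcal N_p(\theta,v)=\Big(\theta+\eta\sum_{i=0}^{p-1}N(\theta)^i\,(v-\tilde\Psi(\theta)),\ v\Big).$$

This map is $K^C$-tame for $\theta\in\mathbb B$ and $\|v\|\le6\kappa$. To see this, let $\tilde\Psi$ be $\Lambda$-tame and expand $N(\theta+e)w=\sum_jN_j(e^{\otimes j}\otimes w)$. Then $[N_0]\le1$, and $[N_j]\le(j+1)\Lambda^{j+1}\le(2\Lambda^2)^j$ for $j\ge1$. The part of $N(\theta+e)^iw$ of degree $k$ in $e$ is a sum of at most $i^k$ compositions, so its norm is at most $(2i\Lambda^2)^k$. Sum over $i<p$ and apply the rules of Step 3.

Start from $\theta=0$ and track the error $E=\|\theta-\Psi^{-1}(v)\|$, initially at most $R_0$.

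- By (6), the gradient step $\mathcal N_1$ gives a new error of at most $(1-\eta c_1)E+\eta\varepsilon$.
- The matrix $\eta\sum_{i<K}N(\theta)^i$ is within $C\varepsilon$ of $\nabla\Psi(\theta)^{-1}$. So $\mathcal N_K$ is an inexact Newton step, with new error at most $C_3E^2+C_3\varepsilon$.

A constant number of gradient steps reaches $E\le1/(4C_3)$. Then $O(\log\log(1/\varepsilon))$ Newton steps reach $E\le2C_3\varepsilon$. Throughout, $E\le R_0$, so the iterates remain in $\mathbb B$. The numbers of steps do not depend on $v$. The final iterate $\vartheta(v)$ is thus a polynomial in $v$, and it is $K^{C\log\log(1/\varepsilon)}$-tame on $\|v\|\le6\kappa$.

**Step 5: Finishing the proof.** Set $Q^\mu(v)=\tilde\psi(\mu^\top\vartheta(v))\,\vartheta(v)$. For $\|\theta\|\le B$ we have $\theta=\Psi^{-1}(F_P(\theta))$. Hence $\|\vartheta(v)-\theta\|\le C(\varepsilon+\|v-F_P(\theta)\|)$, which gives (a).

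By Step 3, $Q^\mu$ is $D$-tame. A matrix $X$ with $d$ rows has $\|X\|_F^2\le\sqrt d\,\|X\|_{(4)}^2$, and $\|S\|_{(4)}^2=\sqrt{\operatorname{rank}S}$. This gives (b). ∎

### A.3 Guarantees for the Pilot Batches

Let $\mathbf F$ have columns $F_P(\theta_m)$, and let $v_m$ be the $m$-th column of $S\mathbf FH$.

**Lemma A.1.** *Under (2), the following hold with probability at least $1-\varepsilon$.*

*(i) If a projection is computed, its rank is at most $3q$.*

*(ii) $\sum_m\|v_m-F_P(\theta_m)\|^2\le7\varepsilon^2M$.*

*(iii) At most $C\varepsilon M$ parties are discarded, and $\|v_m\|\le6\kappa$ for $m\in\mathcal R$.*

*Proof.* The default case is immediate. Otherwise, let $A=\mathbf F$ if $d\le M$, and $A=\mathbf F^\top$ if $M<d$. It has size $p_1\times p_2$ with $p_1\le p_2$. In the same orientation, write the pilots as $A+E_1$ and $A+E_2$. The vectorized $E_i$ are independent, centered and $C/\sqrt n$-sub-Gaussian.

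Let $V$ project onto the row space of $A$, and put $t=\log(3/\varepsilon)$. A union bound over $\frac14$-nets gives, with probability at least $1-\varepsilon$,
$$\|E_1\|\le C\sqrt{tp_2/n},\qquad\|E_2E_1^\top\|\le C\|E_1\|\sqrt{tp_1/n},\qquad\|(E_1+E_2)V\|\le C\sqrt{tp_1/n}.$$
For the last two bounds, we use that $E_1$ and $V$ have rank at most $p_1$, conditioning on $E_1$ in the former.

For a unit vector $w$, it follows that
$$\big|w^\top\hat\Gamma w-\|A^\top w\|^2\big|\le\tfrac12\|A^\top w\|^2+\tfrac12\|(E_1+E_2)V\|^2+\|E_2E_1^\top\|.$$
The last two terms total at most $Ct\sqrt{dM}/n$, which is at most $\Delta$ by (2). Thus
$$\tfrac12AA^\top-\Delta I\preceq\hat\Gamma\preceq\tfrac32AA^\top+\Delta I.\tag{7}$$

Let $\hat V$ be the computed projection. By Lemma 3.1, the singular values of $A$ satisfy $\sum_{i>q}\sigma_i^2\le\varepsilon^2M=q\Delta$. On the range of $\hat V$, (7) gives $AA^\top\succ\frac23\Delta I$. Hence $\frac23\Delta(\operatorname{rank}\hat V-q)\le q\Delta$, proving (i).

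On the kernel of $\hat V$, (7) gives $AA^\top\preceq6\Delta I$. Therefore $\|(I-\hat V)A\|_F^2\le\sum_i\min\{6\Delta,\sigma_i^2\}\le7q\Delta$, proving (ii).

Part (iii) is immediate if $d\le M$. Let $M<d$. On the range of $H$ we have $\Delta I\preceq\hat\Gamma/2$, so by (7) the quantities $(H\hat\Gamma H)_{mm}$ and $\|v_m\|^2$ agree within a factor 3. Retained parties thus have $\|v_m\|\le6\kappa$.

A party failing the second retention test has $\|v_m\|>2\kappa$, so $\|v_m-F_P(\theta_m)\|>\kappa$. By (ii), there are at most $7\varepsilon^2M$ such parties. At most $3\varepsilon M$ fail the first test, since $\operatorname{tr}H\le3q$. ∎

**Lemma A.2.** *Under (2), $\mathbb E\,\delta(\tilde P,P)\le C\varepsilon$.*

*Proof.* We have $\delta(\tilde P,P)\le2\delta(\hat P,P)+\varepsilon$, and
$$\delta(\hat P,P)=\sup_{\|w\|\le1,\ \|\theta\|\le B}\big|(\hat P-P)[w^\top x\,f(\theta^\top x)]\big|.$$
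Clip $w^\top x$ at $t=C\sqrt{\log(1/\varepsilon)}$. The resulting error is at most $(|w^\top x|-t)_+$, whose mean under $P$ is at most $\varepsilon$.

Both this error bound and the clipped product are $Ct$-Lipschitz functions of $(w^\top x,\theta^\top x)$ that vanish at zero. Maurer's (2016) inequality bounds the Rademacher average of an $\ell$-Lipschitz function of a vector-valued class by $\sqrt2\,\ell$ times the sum of the coordinate Rademacher averages. Each coordinate average here is at most $C\sqrt{d/(Mn)}$. Symmetrization gives $\mathbb E\,\delta(\hat P,P)\le2\varepsilon+Ct\sqrt{d/(Mn)}\le C\varepsilon$. ∎

### A.4 Proof of Theorem 3.3

Condition on the pilots, on the event of Lemma A.1. Its complement contributes at most $2BL\varepsilon$ to the expected sub-optimality. Let $\mathbb E_t$ also condition on the rounds before $t$, and write $Q=Q^{\mu_t}$.

**Step 1: Bias.** By independence of the batches, $\mathbb E_t\hat\nabla_t=M^{-1}\sum_{m\in\mathcal R}Q(v_m)$. Lemmas 3.2(a) and A.1 give
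$$\|\mathbb E_t\hat\nabla_t\|\le C,\qquad\|\mathbb E_t\hat\nabla_t-\nabla G(\mu_t)\|\le C(\varepsilon+\delta(\tilde P,P)).$$

**Step 2: Variance.** Put $e^j=S(Y^j-\mathbf F)H$. These matrices are independent and centered, with vectorized covariance at most $(\kappa^2/n_1)\,H\otimes S$. Expanding the polarization around $v_m$ gives
$$\hat\nabla_t-\mathbb E_t\hat\nabla_t=\frac1M\sum_{\emptyset\ne\mathcal J\subseteq\{1,\dots,D\}}\binom D{|\mathcal J|}^{-1}X_{\mathcal J},\qquad X_{\mathcal J}=\sum_{m\in\mathcal R}Q_{|\mathcal J|}(v_m)\bigotimes_{j\in\mathcal J}e^j_m.$$
Distinct $X_{\mathcal J}$ are orthogonal in $L^2$. Each is linear in $\bigotimes_{j\in\mathcal J}\operatorname{vec}e^j$, and tensor powers preserve the order of positive semidefinite matrices. So for $|\mathcal J|=k$,
$$\mathbb E_t\|X_{\mathcal J}\|^2\le\Big(\frac{\kappa^2}{n_1}\Big)^k\sum_{m,m'\in\mathcal R}(H_{mm'})^k\,\big\langle Q_k(v_m)S^{\otimes k},\,Q_k(v_{m'})S^{\otimes k}\big\rangle.$$

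Let $\ell=q/(\varepsilon M)$ if $H$ was computed, and $\ell=1$ otherwise. The submatrix $H_{\mathcal R}$ satisfies $0\preceq H_{\mathcal R}\preceq I$ and has diagonal at most $\ell$. By Schur's product theorem, its entrywise power obeys $H_{\mathcal R}^{\circ k}\preceq I\circ H_{\mathcal R}^{\circ(k-1)}\preceq\ell^{k-1}I$. Lemma 3.2(b) now yields
$$\mathbb E_t\|\hat\nabla_t-\mathbb E_t\hat\nabla_t\|^2\le\frac{\sqrt d}{M\ell}\sum_{k=1}^D\Big(\frac{\kappa^2D^2\,\ell\sqrt{\operatorname{rank}S}}{n_1}\Big)^k.\tag{8}$$
This is at most 1 if $n_1\ge2\kappa^2D^2\max\{\ell\sqrt{\operatorname{rank}S},\ d/M\}$. Condition (2) ensures this in each case:

- In the default case, $\ell\sqrt{\operatorname{rank}S}=\sqrt d$, and the minimum in (2) is $\sqrt d/\varepsilon^2$.
- If $S$ was computed, $\ell\sqrt{\operatorname{rank}S}\le\sqrt{3q}\le C\tau\varepsilon^{-1}\log(1/\varepsilon)$.
- If $H$ was computed, then $\tau<\varepsilon^2\sqrt d$ forces $M^{-1/2}<\varepsilon^2$. Hence $\ell\sqrt d\le C\tau\varepsilon^{-1}\log(1/\varepsilon)$.

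Consequently $\mathbb E_t\|\hat\nabla_t\|^2\le C$.

**Step 3: Optimization.** Let $\mu^*$ maximize $G$ on $\mathcal K$. Projection is nonexpansive, so telescoping $\|\mu_t-\mu^*\|^2$ gives
$$\sum_{t\le T}\langle\hat\nabla_t,\mu^*-\mu_t\rangle\le\frac{2L^2}\varepsilon+\frac\varepsilon2\sum_{t\le T}\|\hat\nabla_t\|^2.$$
By Steps 1 and 2 and concavity, $G(\mu^*)-G(\mu_{\hat\pi})$ has conditional mean at most $C(\varepsilon+\delta(\tilde P,P))$. Apply Lemma A.2 and the Lipschitz continuity of $u^{-1}$ on $u([C_0-BL,C_0+BL])$.

Finally, $\varepsilon=(n^*/n)^{1/5}$ satisfies (2) whenever it is below a small constant. Otherwise, the last assertion follows from $\mathrm{SubOpt}\le2BL$. ∎

## Appendix B: Technical Details for the Lower Bounds

Every pair $(P,\mathcal K)$ arises from a bandit. Take one state, actions in $\mathbb R^d$ and $\phi(a)=a$. Compare $a_1\sim P$ with $a_0=0$, and let $\Pi$ consist of the distributions on $\mathcal K$. It therefore suffices to specify $P$, $\mathcal K$ and a prior on the rewards.

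### B.1 Two Camps with Matching Moments

Let $g\sim N(0,1)$ and $h_0=f(B/2)$. For $b>0$, define $a(b)>0$ by $\mathbb Ef(a(b)+bg)=h_0$. Let $h_j(b)$, $j\ge1$, be the coefficients of $g\mapsto f(a(b)+bg)$ in the orthonormal Hermite basis. Then $\sum_{j\ge1}h_j(b)^2\le1-h_0^2$.

These expectations are integrals of the bounded function $f$ against Gaussian densities and their derivatives, so they are analytic in $(a,b)$ for $b>0$. By the implicit function theorem, $a(\cdot)$ and all $h_j$ are analytic on $(0,\infty)$.

Moreover, $a(b)\to B/2$ as $b\to0$. Also $a(b)\to\infty$ as $b\to\infty$, because $\mathbb Ef(a+bg)\to0$ uniformly for bounded $a$. Fix a nondegenerate compact interval $\mathcal I\subset(0,\infty)$ on which $a(b)^2+b^2\le B^2$.

**Lemma B.1.** *For each integer $K\ge1$ there are probability measures $\nu_+,\nu_-$ on $\mathcal I$ such that $\delta_K:=\int a\,d(\nu_+-\nu_-)>0$ and*
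$$\int h_{j_1}\cdots h_{j_p}\,d(\nu_+-\nu_-)=0\qquad\text{whenever }j_1,\dots,j_p\ge1\text{ and }j_1+\dots+j_p<K.$$

*Proof.* These products and the constant 1 span a finite-dimensional space of bounded analytic functions on $(0,\infty)$. If $a$ agreed with a member of this space on $\mathcal I$, it would agree everywhere and be bounded. So some finite signed measure on $\mathcal I$ annihilates the space and gives $a$ a positive integral. It has total mass zero. Normalize its positive and negative parts. ∎

Suppose $r\ge2$, and put $r'=r-1$ and $d'=d-1$. Let $x=(\xi,z)$, where $\xi$ is a uniform sign and $z\sim N(0,I_{d'})$ is independent. This design lies in $\mathcal P$.

Let $U$ be the first $r'$ columns of a uniform rotation of $\mathbb R^{d'}$. Independently, draw each $w_m$ uniformly from $\{\pm1/\sqrt{r'}\}^{r'}$. Set
$$\theta_m=(-1)^m\big(a(b_m),\ b_mUw_m\big),$$
where the $b_m$ are independent and each has law $\nu_+$ or $\nu_-$. These vectors have norm at most $B$ and span at most $r$ dimensions.

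### B.2 Exchanging One Party

**Lemma B.2.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\eta\le1/4$, and suppose that*
$$n\le\eta\sqrt{r'}\qquad\text{or}\qquad n\le c_0\eta\min\{\sqrt{d'},\ r'\sqrt{d'/M}\}.$$
*Changing the law of one $b_m$ from $\nu_+$ to $\nu_-$ changes the law of the whole dataset by at most $C_K\eta^{K/2}+5e^{-M/2}$ in total variation, whatever the assignment for the other parties. Here $C_K$ depends only on $K$.*

*Proof.* **Step 1: Inner products of likelihood ratios.** Transform each comparison of party $i$ into $z'=\xi z$ and $y'=(-1)^i\xi y$. The sign $\xi$ is independent of this pair and can be discarded. We have
$$\mathbb E[y'\mid z']=f\big(a(b_i)+b_i(Uw_i)^\top z'\big).$$
Use the reference law $\mathbb P_0$ under which $y'$ is independent of $z'$ and has mean $h_0$. The likelihood ratio of one comparison is $(1+y'f)/(1+y'h_0)$.

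Consider two parameter triples $(b,U,w)$ and $(\tilde b,\tilde U,\tilde w)$. Put $A=U^\top\tilde U$ and $\omega=w^\top A\tilde w\in[-1,1]$. Summing over $y'$ and expanding in Hermite polynomials shows that their $n$-sample likelihood ratios have inner product $(1+k(\omega))^n\ge0$ in $L^2(\mathbb P_0)$, where
$$k(\omega)=\sum_{j\ge1}\frac{h_j(b)h_j(\tilde b)}{1-h_0^2}\,\omega^j.$$
The absolute values of these coefficients sum to at most 1.

We claim that, for fixed $b,\tilde b,\tilde w$,
$$\mathbb E_w(1+k(\omega))^n\le\exp\big(8n^2\|A\tilde w\|^2/r'\big).\tag{9}$$
The variable $\omega$ is centered and sub-Gaussian with variance proxy $\sigma^2=\|A\tilde w\|^2/r'$. If $n\sigma^2>1/8$, use the bound $2^n$. Otherwise, use $1+k(\omega)\le\exp(k'(0)\omega+\omega^2)$. Cauchy–Schwarz then bounds the expectation by $e^{n^2\sigma^2}(1-4n\sigma^2)^{-1/4}\le e^{3n^2\sigma^2}$.

**Step 2: The other parties.** Let $W$ have columns $w_i$, $i\ne m$, and let $\mathcal E=\{\|W\|^2\le CM/r'\}$. Since $r'\le M$, a net argument gives $\mathbb P(\mathcal E^c)\le e^{-M}$ for an absolute constant $C$.

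Let $\mathcal L_U$ be the likelihood ratio of these parties' data, multiplied by $\mathbf 1_{\mathcal E}$ and averaged over their $b_i$ and $w_i$. Then $\mathcal L_U\ge0$ and $\mathbb E_0\mathcal L_U\le1$.

In $\langle\mathcal L_U,\mathcal L_{\tilde U}\rangle$, drop the indicator for $W$, apply (9) to each party, and keep the indicator for $\tilde W$. Since $\|A\tilde W\|_F\le\|A\|_F\|\tilde W\|$,
$$\langle\mathcal L_U,\mathcal L_{\tilde U}\rangle\le\exp\big(Cn^2M\|A\|_F^2/r'^2\big).\tag{10}$$

**Step 3: The exchanged party.** Let $\mathcal M_U$ be party $m$'s likelihood ratio, averaged over $w_m$ and integrated against $\nu=\nu_+-\nu_-$. Then
$$\langle\mathcal M_U,\mathcal M_{\tilde U}\rangle=\mathbb E_{w,\tilde w}\,\Xi(\omega),\qquad\Xi(\omega)=\iint(1+k(\omega))^n\,d\nu(b)\,d\nu(\tilde b).$$
By (9) and $r'\le M$,
$$|\langle\mathcal M_U,\mathcal M_{\tilde U}\rangle|\le4\exp\big(8n^2M\|A\|_F^2/r'^2\big).\tag{11}$$

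By Lemma B.1, $\Xi$ vanishes to order $K$ at zero. Also $|\Xi(\omega)|\le4e^{n|\omega|}$ on the complex unit disc. Applying the Schwarz lemma on $|\omega|\le1/n$, we obtain $|\Xi(\omega)|\le4e\,(n|\omega|)^Ke^{n|\omega|}$ on the whole disc.

Let $\mathcal B=\{n\|A\|_F>\eta r'\}$. For $A\ne0$, put $X=r'\omega/\|A\|_F$. Comparing signs with Gaussians gives $\mathbb Ee^{tX}\le(1-t^2)^{-1/2}$ for $|t|<1$. Outside $\mathcal B$ we have $n|\omega|\le\eta|X|$, and hence
$$|\langle\mathcal M_U,\mathcal M_{\tilde U}\rangle|\le4e\,\eta^K\,\mathbb E\big[|X|^Ke^{|X|/4}\big]\le C_K^2\eta^K.\tag{12}$$
The same bound is trivial when $A=0$.

**Step 4: Finishing the proof.** The total variation distance is at most $2e^{-M}+\mathbb E_0|\mathbb E_U[\mathcal L_U\mathcal M_U]|$. Apply Cauchy–Schwarz to party $m$'s data only, with $\tilde U$ an independent copy of $U$. Then split according to $\mathcal B$, and use (10)–(12) and Jensen's inequality:
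$$\begin{aligned}\mathbb E_0|\mathbb E_U[\mathcal L_U\mathcal M_U]|&\le\mathbb E_0\Big(\mathbb E_{U,\tilde U}\big[\mathcal L_U\mathcal L_{\tilde U}\langle\mathcal M_U,\mathcal M_{\tilde U}\rangle\big]\Big)^{1/2}\\&\le C_K\eta^{K/2}+\Big(4\,\mathbb E_{U,\tilde U}\big[\mathbf 1_{\mathcal B}\,e^{C_4n^2M\|A\|_F^2/r'^2}\big]\Big)^{1/2}.\end{aligned}$$
If $n\le\eta\sqrt{r'}$, then $\mathcal B$ is empty because $\|A\|_F\le\sqrt{r'}$.

In the other case, note that $\mathbb E\|A\|_F^2=r'^2/d'$ and that $\|A\|_F$ is a 1-Lipschitz function of a uniform rotation in the Frobenius metric. Such a function is $C/\sqrt{d'}$-sub-Gaussian about its mean (Vershynin, 2018, Theorem 5.2.7). Hence, for an absolute constant $c_2>0$,
$$\mathbb E\,e^{2c_2d'\|A\|_F^2}\le2e^{r'^2}.$$

For small $c_0$, the hypothesis gives $C_4n^2M/r'^2\le c_2d'$. On $\mathcal B$ it also gives
$$c_2d'\|A\|_F^2\ge(c_2/c_0^2)\max\{r'^2,M\}\ge r'^2+M.$$
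The expectation over $\mathcal B$ is therefore at most $2e^{-M}$, which proves the lemma. ∎

### B.3 Proof of Theorem 3.4

We first record a consequence of (4). Let $v$ be uniform on $\{\pm p^{-1/2}\}^p$, which is $p^{-1/2}$-sub-Gaussian. If the data depend on $v$ only through $N$ binary labels, their mutual information with $v$ is at most $N\log2$. So every estimator with $\|\hat v\|\le1$ satisfies
$$\mathbb E\,v^\top\hat v\le\sqrt{2N\log2/p}.\tag{13}$$
The right side is below $1/2$ when $N\le p/6$.

**Case 1: $n^*=d/M$.** Take $P=N(0,I)$, let $\mathcal K$ be the ball of radius $L$, and set all $\theta_m=Bv$ with $p=d$. For large $M$ we have $Mn\le M^{-\gamma}d\le d/6$. By (13), the expected sub-optimality is at least $BL/2$.

This case covers $r=1$. Indeed, then $n^*=\max\{1,d/M\}$, and $1\le n\le M^{-\gamma}n^*$ forces $n^*=d/M$.

**Case 2: $n^*>d/M$ and $r\ge2$.** Take $\eta=M^{-\gamma/2}$ and $K=\lceil8/\gamma\rceil$. For large $M$, one of the hypotheses of Lemma B.2 holds.

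Under the prior $\mathbb H_+$, give even-indexed parties the law $\nu_+$ and odd-indexed parties the law $\nu_-$. Under $\mathbb H_-$, exchange the two laws. Applying Lemma B.2 once for each party shows that the two laws of the data are at total variation distance at most $C_K/M+5Me^{-M/2}=o(1)$.

Let $\mathcal K=\{te_1:|t|\le L\}$, where $e_1$ is the first coordinate vector. Put $\bar a=M^{-1}\sum_m(-1)^ma(b_m)$. By Chebyshev's inequality, $\pm\bar a\ge\delta_K/4$ with probability $1-o(1)$ under $\mathbb H_\pm$.

The function $t\mapsto G(te_1)$ is concave, has bounded second derivative, and has slope $C_0^{\alpha-1}\bar a$ at zero. When $|\bar a|\ge\delta_K/4$, its maximum is thus at least $G(0)+c\delta_K^2$. Every $t$ with $t\bar a\le0$ has $G(te_1)\le G(0)$, and so has sub-optimality at least $c\delta_K^2$.

By the total variation bound, any algorithm makes such a choice with probability at least $1/2-o(1)$ under one of the two priors. All $o(1)$ terms are uniform in $n,d,r$. This proves the theorem with $\varepsilon_\gamma=\min\{BL/2,\ c\delta_K^2/4\}$. ∎

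### B.4 Proof of Proposition 3.6

Part (a) is (13) with $p=r$ and $N=n$.

For (b), take $P=N(0,I)$ and $\theta_1=\frac B2(-1,v)$, with $v$ as in (13) for $p=d-1$. Set $\theta_m=0$ for $m>1$, and let $\mathcal K=\{\frac L2(1,w):\|w\|\le1\}$. Party 1 is always worst off, so Egalitarian welfare equals $C_0+\frac{BL}4(v^\top w-1)$. By (13) with $N=n\le(d-1)/6$, the expected sub-optimality is at least $BL/8$. ∎
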